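\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ybf}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator*{\Esp}{\mathbf{E}}
\DeclareMathOperator*{\Prob}{\mathbf{Pr}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On Structured Majority Votes\\That Elect an Output Proposed by a Voter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A majority vote over structured outputs embeds the predictions of its voters, averages them, and returns the nearest output. This output may be hard to find, and it may be one that no voter proposed. We ask how much of the geometry of the outputs an embedding can retain if every vote among $k$ proposals must be won by one of them. For multilabel prediction with $Q$ labels, we prove that the least possible distortion of the Hamming loss is
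$\Theta\big(Q^{1-\log_2\frac{k}{k-1}}\big)$, with absolute constants. The upper bound comes from an explicit embedding. The lower bound holds for every scoring rule, in any dimension. We also determine $(i)$ the whole trade-off when the best proposal need only be approximately optimal, $(ii)$ the different worst-case exponent for arbitrary embeddings, and $(iii)$ the optimal growth of translation-invariant embeddings of $\Z^d$ when the number of proposals is unrestricted.
\end{abstract}

\section{Introduction}

Ensemble methods for structured prediction have to merge several sets, sequences or permutations into one. In order to extend the $\mathcal C$-bound to this situation, \citet{lmrr} map the outputs to unit vectors of a Hilbert space, and let the majority vote return the output closest to the weighted average of the voters. Their two specializations behave very differently. The multiclass embedding puts all outputs at the same distance, and its vote always elects a class that some voter proposed. The multilabel embedding encodes the Hamming loss exactly, but voters that propose $100$, $010$ and $001$ elect $000$. Social choice theory knows this as the paradox of multiple elections \citep{bkz}.

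The difference matters for computation. Finding the nearest output is the pre-image problem \citep{weston}, which for rankings is NP-hard with only four voters \citep{dwork}. A common shortcut is to search among the proposed outputs alone, as in minimum Bayes-risk decoding \citep{kumar}. This raises the question studied here: \emph{how closely can an embedding follow a structured loss if the shortcut has to be exact, or nearly so?}

Two kinds of results are available. First, the best proposal is within a factor $2$ of the optimum for squared Euclidean distances, and within $2-2/k$ for a metric and $k$ voters \citep{gusfield}. Second, \citet{nueve} call the election of an output of weight zero a hallucination. They prove that it cannot be avoided by a polytope embedding of $n$ outputs in fewer than $n-1$ dimensions. They also observe that the Hamming loss itself forces hallucinations, and conjecture that many structured losses do. Other recent work studies the dimension needed to read items off their average \citep{garg,wang}. None of these results limits what can be gained by changing the geometry when the dimension is free, and we are not aware of earlier work on that question.

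We answer it up to absolute constants. Suppose that the best of $k$ proposals must always be within a factor $\lambda\ge1$ of the optimum, and write
\begin{equation}\label{eq:exponents}
\kappa=\frac{k}{k-1},\qquad
\alpha=\frac{\ln(\lambda\kappa)}{\ln 2},\qquad
\beta=\frac{\ln(\lambda\kappa)}{\ln(2\kappa)}\,.
\end{equation}
Table~\ref{tab:results} gives the least distortion at which this can be achieved. In particular, any fixed improvement on the classical factors $2-2/k$ and $2$ has a polynomial price. For the Hamming loss we obtain a robust form of the phenomenon conjectured by \citet{nueve}: every loss within distortion $o(Q^{0.415})$ of it hallucinates on some vote of at most three voters. The same holds for label sequences, matchings and spanning trees.

\begin{table}[t]\small
\caption{\label{tab:results}Least distortion at which the best of $k$ proposals is always within a factor $\lambda$ of the optimum. The constants do not depend on $k$ or $\lambda$.}
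\begin{center}
\begin{tabular}{lccc}
\toprule
Loss & Range of $\lambda$ & Distortion & $k=3,\ \lambda=1$\\
\midrule
Hamming loss on $Q$ labels & $[1,\,2-2/k]$ & $\Theta(Q^{1-\alpha})$ & $Q^{0.415\ldots}$\\
Worst embedding of aspect ratio $\le\Delta$ & $[1,\,2]$ & $\Theta(\Delta^{1-\beta})$ & $\Delta^{0.630\ldots}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The upper bounds raise the loss to a power. This operation goes back to \citet{schoenberg}, and exponents of the form $\log_2(1+1/n)$ appear in the work of \citet{deza} on making finite metrics Euclidean. Our task is to find the exact power that a vote requires. The lower bounds show that no other change of the loss does better by more than a constant factor. They draw on the hypercube, Markov chain and fork arguments of metric geometry \citep{enflo,ball,matousek}. However, an inequality between expected distances cannot give the right exponent here (Remark~\ref{rk:rare}), so we work with events of very small probability.

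Section~\ref{sec:classical} sets the notation and recalls the classical factors. Section~\ref{sec:general} treats arbitrary embeddings. Sections~\ref{sec:multilabel} and~\ref{sec:ordinal} turn to multilabel and ordinal outputs, and Section~\ref{sec:conclusion} lists what remains open. Two scalar inequalities are proved in the appendix.

\section{Majority Votes Restricted to the Proposed Outputs}
\label{sec:classical}

Let $\Ybf$ be a finite output space. An \emph{embedding} is an injective map $Y$ from $\Ybf$ to the unit sphere of a Hilbert space. We consider voters $\mathbf h$ that are classifiers, so that $\mathbf h(\mathbf x)=Y(s)$ for some output $s$, the \emph{proposal} of $\mathbf h$ on the input $\mathbf x$. Given a distribution $\rho$ on the voters, the majority vote of \citet{lmrr} is
$$
\mathbf B_\rho(\mathbf x)=\argmin_{c\in\Ybf}\Big\|Y(c)-\Esp_{\mathbf h\sim\rho}\mathbf h(\mathbf x)\Big\|^2 .
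$$

We call \emph{cost} any function $L:\Ybf\times\Ybf\to[0,\infty)$ that vanishes exactly on the diagonal. It need not be symmetric. For a distribution $p$ on $\Ybf$ we write $L(c,p)=\sum_s p(s)L(c,s)$. The cost of an embedding is $L_Y(c,s)=\|Y(c)-Y(s)\|^2$. If $p$ is the distribution of the proposals on $\mathbf x$ and $v=\sum_s p(s)Y(s)$, then
\begin{equation}\label{eq:variance}
L_Y(c,p)=\|Y(c)-v\|^2+\sum_s p(s)\|Y(s)-v\|^2 .
\end{equation}
Hence the majority vote minimizes $L_Y(\cdot,p)$. The following guarantees for the best proposal are well known.

\begin{theorem}[Classical factors; for $(ii)$ see \citealp{gusfield}]\label{thm:classical}
Let $c\in\Ybf$.

$(i)$ For every embedding $Y$ and every distribution $p$, some $s\in\supp p$ satisfies $L_Y(s,p)\le2L_Y(c,p)$.

$(ii)$ If $\ell$ is a metric and $p$ gives equal weights to $s_1,\dots,s_k$, then some $s_i$ satisfies $\ell(s_i,p)\le(2-2/k)\,\ell(c,p)$.
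\end{theorem}
\begin{proof}
By~\eqref{eq:variance}, $\sum_sp(s)L_Y(s,p)=2\sum_sp(s)\|Y(s)-v\|^2\le2L_Y(c,p)$. This gives $(i)$. For $(ii)$, sum $\ell(s_i,s_j)\le\ell(c,s_i)+\ell(c,s_j)$ over the pairs $i\ne j$.
\end{proof}

\section{A General Trade-Off for Output Embeddings}
\label{sec:general}

In this section we define the two quantities to be traded against each other, and we determine their worst-case relation over all embeddings.

\subsection{Faithfulness and Distortion}

\begin{definition}[Faithful cost]
Let $k\ge2$ and $\lambda\ge1$. A cost $L$ is \emph{$(k,\lambda)$-faithful} if, for every distribution $p$ with $|\supp p|\le k$ and every $c\in\Ybf$,
$$
\min_{s\in\supp p}L(s,p)\ \le\ \lambda\,L(c,p)\,.
$$
\end{definition}

Thus $(k,1)$-faithfulness says that every weighted vote with at most $k$ distinct proposals has a proposal among its winners. The number of voters is not restricted.

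\begin{definition}[Distortion]
The \emph{distortion} of a cost $L$ with respect to a cost $\ell$ is the least $D$ such that $\ell/D\le aL\le\ell$ for some $a>0$. The \emph{aspect ratio} of $\ell$ is its largest value divided by its smallest positive value. The aspect ratio of an embedding $Y$ is that of $L_Y$.
\end{definition}

The distortion is the factor lost when a risk bound for $L$ is converted into one for $\ell$. If $\ell$ has aspect ratio $\Delta$ and $0<\theta\le1$, then $\ell^\theta$ has distortion $\Delta^{1-\theta}$.

\begin{remark}[Powers of an embedding]\label{rk:schoenberg}
\citet{schoenberg} proved that, for distinct points $x_i$ of a Euclidean space and $0<\theta<1$, the numbers $\|x_i-x_j\|^\theta$ are the edge lengths of a nondegenerate simplex. The vertices of a simplex lie on a sphere. Therefore $L_Y^\theta$ is, up to scaling, the cost of another embedding.
\end{remark}

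\begin{remark}[Other decoders]
Our lower bounds hold for all costs. They therefore cover every rule that maximizes an average score $\sum_sp(s)G(c,s)$ and that has $s$ as its only winner when all voters propose $s$. Indeed, such a rule minimizes the cost $L(c,s)=G(s,s)-G(c,s)$. This includes linear decoders with their own weights and biases.
\end{remark}

\subsection{A Faithful Surrogate for Any Embedding}

From now on, $\kappa$, $\alpha$ and $\beta$ are given by~\eqref{eq:exponents}. Note that $2^\alpha=(2\kappa)^\beta=\lambda\kappa$.

\begin{theorem}\label{thm:hilbert-upper}
Let $k\ge2$ and $1\le\lambda\le2$. For every embedding $Y$, the cost $L_Y^\beta$ is $(k,\lambda)$-faithful. In particular, if $Y$ has aspect ratio at most $\Delta$, then some embedding has a $(k,\lambda)$-faithful cost with distortion at most $\Delta^{1-\beta}$ with respect to $L_Y$.
\end{theorem}
\begin{proof}
The case $\lambda=2$ is Theorem~\ref{thm:classical}$(i)$, so assume $\beta<1$ and put $q=1/(1-\beta)$. The condition $\lambda\ge1$ reads $\kappa^{1-\beta}\le2^\beta$, that is, $\kappa\le2^{q-1}$. We also have $\kappa\le2$. Lemma~\ref{lem:cosh} of the appendix then gives
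\begin{equation}\label{eq:cosh}
\kappa\cosh^q(z/q)\ \le\ \cosh z+\frac1{k-1}\qquad(z\in\R).
\end{equation}

Let $S=\supp p$ have at most $k$ elements. We may assume that $c\notin S$. Write $Y(s)-Y(c)=r_se_s$ with $r_s>0$ and $\|e_s\|=1$. It suffices to prove that
$$
\Sigma=\sum_{s\in S}p(s)\,r_s^{2\beta-2}\Big(L_Y^\beta(s,p)-\lambda L_Y^\beta(c,p)\Big)\ \le\ 0 .
$$
Put $u_s=p(s)r_s^{2\beta-1}$. For a pair $s,t\in S$, put
$$
z=\ln\frac{r_s}{r_t},\qquad w=\frac{L_Y(s,t)}{r_sr_t}=2\cosh z-2\langle e_s,e_t\rangle .
$$
Expand $\Sigma$ as a double sum and average the terms $(s,t)$ and $(t,s)$. This yields
$$
\Sigma=\sum_{s,t\in S}u_su_tF_{st},\qquad F_{st}=w^\beta\cosh(z/q)-\lambda\cosh z .
$$
We have $F_{ss}=-\lambda$. For $s\neq t$, the weighted inequality of arithmetic and geometric means, followed by~\eqref{eq:cosh}, gives
\begin{align*}
w^\beta\cosh(z/q)
&=\lambda\kappa\Big(\frac{w}{2\kappa}\Big)^\beta\big(\cosh^q(z/q)\big)^{1-\beta}\\
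&\le\lambda\Big(\frac{\beta w}{2}+(1-\beta)\,\kappa\cosh^q(z/q)\Big)\\
&\le\lambda\Big(\cosh z-\beta\langle e_s,e_t\rangle+\frac{1-\beta}{k-1}\Big).
\end{align*}
Consequently,
$$
\frac\Sigma\lambda\ \le\ -\sum_su_s^2-\beta\sum_{s\ne t}u_su_t\langle e_s,e_t\rangle+\frac{1-\beta}{k-1}\sum_{s\ne t}u_su_t .
$$
The second term is at most $\beta\sum_su_s^2$, because $\|\sum_su_se_s\|^2\ge0$. The third is at most $(1-\beta)\sum_su_s^2$, by the Cauchy--Schwarz inequality and $|S|\le k$. Hence $\Sigma\le0$. The last assertion follows from Remark~\ref{rk:schoenberg}.
\end{proof}

\subsection{A Lower Bound for All Costs}

A regular simplex with $k$ vertices and its center show that no larger power works for all Euclidean distances. To exclude every other cost, we use faithfulness only through the following consequence.

\begin{lemma}[Forks]\label{lem:fork}
Let $L$ be $(k,\lambda)$-faithful and let $2\le n\le k$. Let $c,s_1,\dots,s_n$ be outputs, not necessarily distinct, with $L(c,s_i)\le t$ for all $i$. Then there are indices $i\ne l$ such that $L(s_i,s_l)\le\lambda\frac n{n-1}\,t$.
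\end{lemma}
\begin{proof}
Give weight $1/n$ to each $s_i$. By faithfulness, some $i$ satisfies $\sum_{l\ne i}L(s_i,s_l)\le\lambda nt$. This sum has $n-1$ terms.
\end{proof}

We also need the following case of the reverse H\"older inequality of \citet[Theorem~1]{cdp}. Let $\xi_1,\dots,\xi_k$ be jointly Gaussian vectors, each standard in $\R^N$, whose joint covariance matrix is at least $\varepsilon I$ for some $\varepsilon\in(0,1]$. Then, for every measurable set $A$,
\begin{equation}\label{eq:cdp}
\Prob(\xi_1,\dots,\xi_k\in A)\ \ge\ \Prob(\xi_1\in A)^{k/\varepsilon}.
\end{equation}

\begin{theorem}\label{thm:hilbert-lower}
Let $k\ge2$, $1\le\lambda\le2$ and $\Delta\ge1$. There is an embedding $Y$ of aspect ratio at most $\Delta$ such that every $(k,\lambda)$-faithful cost has distortion at least $2^{-11}\Delta^{1-\beta}$ with respect to $L_Y$.
\end{theorem}
\begin{proof}
Distortions are at least $1$, so we may assume that $\Delta\ge2^{10}$. Put $\eta=2/\sqrt\Delta\le1/16$. Let $\Ybf$ be a maximal $\eta$-separated subset of the unit sphere of $\R^N$, where $N$ will be chosen large, and let $Y$ be the inclusion. Its aspect ratio is at most $4/\eta^2=\Delta$. For $g\ne0$, let $\pi(g)$ be a point of $\Ybf$ nearest to $g/\|g\|$, with ties broken in a fixed order. It lies within distance $\eta$ of $g/\|g\|$. Let $L$ be a faithful cost, scaled so that $L_Y/D\le L\le L_Y$.

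\emph{The scales.} For $0\le\sigma<1/(k-1)$, put $b=2(1+\sigma)$ and $\varepsilon=1-(k-1)\sigma>0$. Then $2\le b<2\kappa\le4$. Fix $\sigma$ so close to $1/(k-1)$ that $\Delta^{\ln(\lambda\kappa)/\ln b}\le2\Delta^\beta$. Define
$$
\delta_0=\eta^2/2,\qquad \delta_{j+1}=b\,\delta_j(1-\delta_j/2),
$$
up to the first index $J$ with $\delta_J\ge1/8$. For $j<J$ we have $\delta_{j+1}\ge\frac{15}8\delta_j$. Hence $J$ is finite and $\sum_{j<J}\delta_j<1/3$. It follows that $\frac56b^J\delta_0\le\delta_J\le\frac12$. Therefore $b^J\le\Delta$, and
\begin{equation}\label{eq:J}
(\lambda\kappa)^J\le2\Delta^\beta .
\end{equation}

Call $(g,g')$ a $\delta$-pair if $g$ and $g'$ are jointly Gaussian standard vectors with cross-covariance $(1-\delta)I$. By the law of large numbers, the distance between $g/\|g\|$ and $g'/\|g'\|$ then tends to $\sqrt{2\delta}$ in probability as $N\to\infty$. Put $t_j=16\eta^2(\lambda\kappa)^j$. Let $\theta_j$ be the probability that a $\delta_j$-pair satisfies $L(\pi(g),\pi(g'))\le t_j$. Since $\sqrt{2\delta_0}+2\eta=3\eta<4\eta$ and $L\le L_Y$, we have $\theta_0\ge1/2$ for all large $N$, uniformly in $L$.

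\emph{From one scale to the next.} Let $j<J$. Let $\xi_1,\dots,\xi_k$ be jointly Gaussian standard vectors with pairwise cross-covariance $-\sigma I$. Their joint covariance matrix has least eigenvalue $\varepsilon$. Let $g$ be an independent standard Gaussian vector, and put
$$
g_i=(1-\delta_j)\,g+\sqrt{2\delta_j-\delta_j^2}\ \xi_i .
$$
Each $(g,g_i)$ is a $\delta_j$-pair. For $i\neq l$, the pair $(g_i,g_l)$ is a $\delta_{j+1}$-pair, because $(1-\delta_j)^2-\sigma(2\delta_j-\delta_j^2)=1-\delta_{j+1}$. Apply~\eqref{eq:cdp} conditionally on $g$, and then Jensen's inequality. We find that, with probability at least $\theta_j^{k/\varepsilon}$, all indices $i$ satisfy $L(\pi(g),\pi(g_i))\le t_j$. On this event, Lemma~\ref{lem:fork} gives $i\ne l$ with $L(\pi(g_i),\pi(g_l))\le t_{j+1}$. A union bound over the pairs gives
$$
\theta_{j+1}\ \ge\ \theta_j^{k/\varepsilon}/k^2 .
$$

\emph{The last scale.} It follows that $\theta_J$ is bounded below by a positive number that depends on neither $N$ nor $L$. On the other hand, $\sqrt{2\delta_J}-2\eta\ge3/8$. So a $\delta_J$-pair satisfies $\|\pi(g)-\pi(g')\|\ge1/4$ with probability tending to $1$. For $N$ large enough, independently of $L$, the two events intersect. We obtain outputs $s,s'$ with $L_Y(s,s')\ge1/16$ and, by~\eqref{eq:J}, $L(s,s')\le t_J\le128\,\Delta^{\beta-1}$. Hence $D\ge2^{-11}\Delta^{1-\beta}$.
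\end{proof}

\section{Specialization to Multilabel Prediction}
\label{sec:multilabel}

We now take $\Ybf=\{0,1\}^Q$. The embedding of \citet{lmrr} has coordinates $\pm1/\sqrt Q$, and its cost is $4d_H/Q$, where $d_H$ is the Hamming distance. This cost is itself a metric, which allows a larger power than Theorem~\ref{thm:hilbert-upper} does.

\subsection{From Metrics to Faithful Costs}

\begin{theorem}\label{thm:metric-upper}
Let $k\ge2$ and $1\le\lambda\le2-2/k$. For every metric $\ell$, the cost $\ell^\alpha$ is $(k,\lambda)$-faithful. Moreover, if $0<\theta<\log_2\kappa$ and $|\supp p|\le k$, then every minimizer of $\ell^\theta(\cdot,p)$ belongs to $\supp p$.
\end{theorem}
\begin{proof}
We have $0<\alpha\le1$ and $2^\alpha-\lambda=\lambda/(k-1)$. By Lemma~\ref{lem:tangent} of the appendix, there is $\gamma>0$ such that
\begin{equation}\label{eq:tangent}
(1+x)^\alpha\ \le\ \lambda\Big(1+\frac{x^\gamma}{k-1}\Big)\qquad(x>0).
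\end{equation}
Let $S=\supp p$ have at most $k$ elements, let $c\notin S$, and put $r_s=\ell(c,s)$. Let $\nu$ be the distribution on $S$ proportional to $r_s^{-\gamma}$, so that $\nu(s)(r_s/r_t)^\gamma=\nu(t)$. For every $t\in S$, the triangle inequality and~\eqref{eq:tangent} give
\begin{align*}
\sum_{s\in S}\nu(s)\,\ell(s,t)^\alpha
&\le r_t^\alpha\sum_{s\ne t}\nu(s)\Big(1+\frac{r_s}{r_t}\Big)^\alpha\\
&\le\lambda r_t^\alpha\sum_{s\ne t}\Big(\nu(s)+\frac{\nu(t)}{k-1}\Big)\ \le\ \lambda\,\ell(c,t)^\alpha .
\end{align*}
Averaging over $t\sim p$ yields $\sum_s\nu(s)\ell^\alpha(s,p)\le\lambda\ell^\alpha(c,p)$, which proves the first claim.

For the second claim, take $\lambda=1$ and repeat the computation with $\theta$ in place of $\alpha$ and the same $\nu$. Since $(1+x)^\theta<(1+x)^\alpha$, the resulting inequality is strict when $|S|\ge2$. The case $|S|=1$ is clear.
\end{proof}

For example, with the Kendall distance raised to the power $\log_2(4/3)$, a vote of four rankings is always won by one of the four. The theorem also removes the search over $\Ybf$ from the $\mathcal C$-bound. In our notation, the margin of \citet{lmrr} is
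$$
\mathbf M_\rho(\mathbf x,y)=\tfrac12\Big(\min_{c\ne y}L_Y(c,p)-L_Y(y,p)\Big).
$$
Let $\widetilde{\mathbf M}_\rho$ be the same expression with the minimum restricted to $\supp p\setminus\{y\}$. When this set is empty, let $\widetilde{\mathbf M}_\rho=1$.

\begin{cor}[$\mathcal C$-bound over the proposals]
Let $L_Y$ be proportional to $\ell^\theta$, where $\ell$ is a metric and $0<\theta<\log_2\kappa$. Suppose that the voters make at most $k$ distinct proposals on each input. For every distribution of $(\mathbf x,y)$ such that $\Esp\widetilde{\mathbf M}_\rho>0$,
$$
\Prob\big(\mathbf B_\rho(\mathbf x)\ne y\big)\ \le\ 1-\frac{\big(\Esp\widetilde{\mathbf M}_\rho\big)^2}{\Esp\widetilde{\mathbf M}_\rho^{\,2}}\,.
$$
\end{cor}
\begin{proof}
By Theorem~\ref{thm:metric-upper}, every winner is a proposal. An error therefore implies $\widetilde{\mathbf M}_\rho\le0$. We conclude with the Cantelli inequality, as \citet{lmrr} do.
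\end{proof}

\subsection{A Matching Lower Bound}

We first show that a faithful cost grows slowly along some trajectories of every reversible random walk.

\begin{theorem}\label{thm:walk}
Let $L$ be $(k,\lambda)$-faithful. Let $(Z_i)_{i\ge0}$ be a stationary reversible Markov chain on $\Ybf$ such that $L(Z_0,Z_1)\le1$ almost surely. If $r$ is a power of two, then
$$
\Prob\big(L(Z_0,Z_r)\le4r^\alpha\big)\ \ge\ 16^{-r}.
$$
\end{theorem}
\begin{proof}
Put $n_j=\min(k,2^{j+1})$, and define
$$
t_0=1,\qquad t_{j+1}=\lambda\frac{n_j}{n_j-1}\,t_j,\qquad \theta_j=\Prob\big(L(Z_0,Z_{2^j})\le t_j\big).
$$
Thus $\theta_0=1$. Using few voters at the first scales is what keeps the constants independent of $k$.

Fix $j$. Let $P_c$ be the law of $Z_{2^j}$ given $Z_0=c$, and let $A_c=\{s:L(c,s)\le t_j\}$. For $c$ drawn from the stationary law, $\Esp P_c(A_c)=\theta_j$. If $P_c(A_c)>0$, draw $s_1,\dots,s_{n_j}$ independently from $P_c$ conditioned on $A_c$. By Lemma~\ref{lem:fork}, some ordered pair of them always has cost at most $t_{j+1}$. All these pairs have the same law, so
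$$
\Prob\big(L(s_1,s_2)\le t_{j+1}\big)\ \ge\ n_j^{-2}.
$$
Given $Z_{2^j}=c$, the states $Z_0$ and $Z_{2^{j+1}}$ are independent with law $P_c$, by reversibility and the Markov property. Hence
$$
\theta_{j+1}\ \ge\ n_j^{-2}\,\Esp\big[P_c(A_c)^2\big]\ \ge\ 4^{-(j+1)}\theta_j^2 .
$$
For $r=2^J$ it follows that
$$
\frac1r\log_2\frac1{\theta_J}\ \le\ \sum_{j\ge0}\frac{2(j+1)}{2^{j+1}}=4 .
$$
Finally, $\frac{n_j}{n_j-1}\le\kappa\,(1-2^{-j-1})^{-1}$ and $\prod_{j\ge0}(1-2^{-j-1})\ge1/4$. Therefore $t_J\le4(\lambda\kappa)^J=4r^\alpha$.
\end{proof}

\begin{remark}\label{rk:rare}
The corresponding bound on $\Esp L(Z_0,Z_r)$ is false. On $\{0,1\}^Q$, consider the cost equal to $1+|\sum_ic_i-\sum_is_i|$ for $c\ne s$. It is $(k,1)$-faithful for every $k$, since a proposal whose number of labels is a weighted median beats every output that was not proposed. After $r\le Q$ steps of the simple random walk, this cost is typically of order $\sqrt r$. Yet $\alpha<1/2$ when $\lambda=1$ and $k\ge4$.
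\end{remark}

We can now prove the main result.

\begin{theorem}[Multilabel trade-off]\label{thm:main}
Let $k\ge2$, $1\le\lambda\le2-2/k$ and $Q\ge1$. Every $(k,\lambda)$-faithful cost on $\{0,1\}^Q$ has distortion at least
$$
2^{-25}\,Q^{1-\alpha}
$$
with respect to the Hamming loss. Some embedding has a $(k,\lambda)$-faithful cost with distortion $Q^{1-\alpha}$.
\end{theorem}
\begin{proof}
For the second assertion take $d_H^\alpha$, and apply Theorem~\ref{thm:metric-upper} and Remark~\ref{rk:schoenberg}.

The first assertion is trivial if $Q<2^{21}$. Otherwise, let $r$ be the power of two with $2^{-22}Q<r\le2^{-21}Q$. Let $L$ be a faithful cost, scaled so that $d_H/D\le L\le d_H$. Start from a uniform $Z_0$ and flip one uniformly chosen label at each step. This chain satisfies the assumptions of Theorem~\ref{thm:walk}.

Given the past, each of the first $r$ steps moves closer to $Z_0$ with probability at most $r/Q$. The event $d_H(Z_0,Z_r)\le r/2$ requires at least $r/4$ such steps. A union bound over their positions gives
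$$
\Prob\big(d_H(Z_0,Z_r)\le r/2\big)\ \le\ 2^r(r/Q)^{r/4}\ \le\ 2^{-17r/4}\ <\ 16^{-r}.
$$
By Theorem~\ref{thm:walk}, there are thus outputs $s,s'$ with $d_H(s,s')>r/2$ and $L(s,s')\le4r^\alpha$. Hence $D\ge r^{1-\alpha}/8\ge2^{-25}Q^{1-\alpha}$.
\end{proof}

The proof uses only the votes of Lemma~\ref{lem:fork}. Below the stated distortion, there is therefore a vote of at most $k$ \emph{equally weighted} voters in which some output beats every proposal by a factor greater than $\lambda$. We have not tried to optimize the constant.

\begin{cor}[Other structured outputs]
Let $k\ge2$ and $1\le\lambda\le2-2/k$. The least distortion of a $(k,\lambda)$-faithful cost is $\Theta(n^{1-\alpha})$, with absolute constants, for each of the following:

$(i)$ sequences of length $n$ over a finite alphabet of size at least two, with the Hamming loss;

$(ii)$ perfect matchings between two sets of $2n$ items, with the number of wrong edges as the loss;

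$(iii)$ spanning trees on $n+2$ vertices, with the number of wrong edges as the loss.

\noindent In each case this order is attained by an embedding.
\end{cor}
\begin{proof}
Each loss is a metric of aspect ratio at most $2n$. It is also proportional to the squared distance between indicator vectors of equal norm. Theorem~\ref{thm:metric-upper} and Remark~\ref{rk:schoenberg} give the upper bound.

Faithfulness passes to subsets of $\Ybf$, so for the lower bound it suffices to find a scaled copy of $(\{0,1\}^n,d_H)$. In $(i)$, use two letters. In $(ii)$, split the items into $n$ blocks with two items on each side, and match each block in one of its two ways. In $(iii)$, fix an edge and attach every other vertex to one of its two ends.
\end{proof}

\section{Specialization to Ordinal Prediction}
\label{sec:ordinal}

If every vote must be won by a proposal, whatever the value of $k$, then Theorem~\ref{thm:main} forces distortion of order $Q$. This is the distortion of the multiclass embedding, which ignores the structure altogether. In contrast, the absolute loss on $\Z$ is $(k,1)$-faithful for every $k$, since it is minimized at a median. We now locate the transition between these behaviors for outputs in $\Z^d$, such as ratings or pixel positions.

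Since $\Z^d$ is infinite, we drop the unit-norm condition. A \emph{stationary embedding} is an injective map $Y$ from $\Z^d$ to a Hilbert space such that $L_Y(c,s)=\psi(c-s)$ for some function $\psi$. Its \emph{growth} is $\underline\psi(m)=\inf\{\psi(x):\|x\|_\infty\ge m\}$. Being $(k,1)$-faithful for all $k$ is the maximum principle of potential theory for the kernel $-L_Y$, whose link with averaging operators is classical \citep{choquet}. The proof below uses this link to reduce the question to the recurrence of a random walk.

\begin{theorem}\label{thm:lattice}
If the cost of a stationary embedding of $\Z^d$ is $(k,1)$-faithful for every $k$, then, as $m\to\infty$,
$$
\underline\psi(m)=\begin{cases}O(m)&\text{if }d=1,\\ O(\ln m)&\text{if }d=2,\\ O(1)&\text{if }d\ge3,\end{cases}
$$
with constants that depend on the embedding. Each of these orders is attained.
\end{theorem}
\begin{proof}
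There is nothing to bound unless $\underline\psi(m)\to\infty$, so assume this.

\emph{A random walk adapted to the cost.} Let $S\subset\Z^d\setminus\{0\}$ be finite and nonempty. Faithfulness at $c=0$ and the minimax theorem give a distribution $\mu_S$ on $S$ such that
$$
\sum_a\mu_S(a)\,\psi(a-s)\le\psi(-s)\qquad\text{for all }s\in S .
$$
Let $S$ increase to $\Z^d\setminus\{0\}$. Since $\psi$ tends to infinity, the inequality for one fixed $s$ shows that the $\mu_S$ are tight. By Fatou's lemma, any subsequential limit $\mu$ satisfies
\begin{equation}\label{eq:super}
\sum_a\mu(a)\,\psi(x+a)\le\psi(x)\qquad\text{for all }x\ne0 .
\end{equation}
Replace $\mu$ by its average with the point mass at $0$. Then $\mu(0)=1/2$ and~\eqref{eq:super} still holds. For any $e\ne0$ we have $\psi(a)\le2\psi(a+e)+2\psi(e)$, so $K=\sum_a\mu(a)\psi(a)$ is finite.

Let $(Z_n)$ be the random walk with step law $\mu$. By~\eqref{eq:super}, the process $\psi(Z_n)$, stopped when the walk hits $0$, is a nonnegative supermartingale. It is thus almost surely bounded, and so is the stopped walk. The unstopped walk is almost surely unbounded. Hence it hits $0$ from every starting point, and the support of $\mu$ generates $\Z^d$. As this support contains $0$, the standard Fourier estimate \citep[Section~7]{spitzer} gives a constant $A$ with
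$$
\sup_x\Prob(Z_n=x)\le An^{-d/2}\qquad(n\ge1),
$$
for every starting point.

\emph{Escape from a box.} Let $B=\{x:\|x\|_\infty<m\}$. Choose $N=O(m^2)$ such that $AN^{-d/2}|B|\le1/2$. From any point, the walk leaves $B$ within $N$ steps with probability at least $1/2$. Start the walk at $0$, and let $G$ be its expected number of visits to $0$ before it leaves $B$. Splitting time into blocks of length $N$ gives
$$
G\ \le\ 2\Big(1+A\sum_{n=1}^Nn^{-d/2}\Big).
$$
The number of visits is geometric, so the walk leaves $B$ before its next visit to $0$ with probability $1/G$. Optional stopping, applied from time $1$, gives $\underline\psi(m)/G\le\Esp\psi(Z_1)=K$. This proves the three bounds.

\emph{Sharpness.} For $d\ge3$, embed the outputs as orthonormal vectors. For $d\le2$, take the potential kernel of the simple random walk,
$$
\psi(x)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{1-\cos\langle\omega,x\rangle}{1-\frac1d\sum_j\cos\omega_j}\,d\omega .
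$$
It is harmonic away from $0$, equals $|x|$ for $d=1$, and is asymptotic to $\frac2\pi\ln\|x\|$ for $d=2$ \citep{spitzer}. It comes from the stationary embedding that maps $x$ to $e^{i\langle\omega,x\rangle}-1$ in a weighted $L^2$ space. Given a finitely supported $p$ and an output $c$, run the simple random walk from $c$. By recurrence it reaches $\supp p$ at a finite time $T$, and until then $L_Y(Z_n,p)$ is a nonnegative martingale. Fatou's lemma gives $\Esp L_Y(Z_T,p)\le L_Y(c,p)$. Some proposal is therefore at least as good as $c$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Searching among $k$ proposals computes a structured majority vote exactly once a metric loss is raised to the power $\log_2\frac k{k-1}$. For multilabel outputs, no other embedding or scoring rule preserves the loss better, up to a constant factor. The same is true along the whole trade-off up to the classical factor $2-2/k$, and, with a different exponent, in the worst case over all embeddings. These results concern how accurately a loss can be encoded. They do not say that electing a new output is harmful, and such an output may be correct when every voter is wrong.

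Two questions remain open. For the Kendall distance on rankings of $n$ items, our bounds only place the least distortion between the orders $n^{1-\alpha}$ and $n^{2(1-\alpha)}$. We also do not know whether Theorem~\ref{thm:lattice} extends to embeddings that are not stationary but keep adjacent outputs at bounded cost.

\appendix
\section*{Appendix}

\section{The Scalar Inequalities Behind Theorems~\ref{thm:hilbert-upper} and~\ref{thm:metric-upper}}

The first inequality is a form of a known elementary estimate for $(a+b)^q$ \citep[see][]{jameson}. We include a proof.

\begin{lemma}\label{lem:cosh}
Let $q\ge1$ and $0<\kappa\le\min(2,2^{q-1})$. Then $\kappa(\cosh^qv-1)\le\cosh(qv)-1$ for all $v\in\R$.
\end{lemma}
\begin{proof}
Both sides are even and vanish at $0$. Comparing derivatives, it suffices to show that $\kappa\cosh^{q-1}v\le\sinh(qv)/\sinh v$ for $v>0$. Fix $v$ and put $\varphi(q)=\ln\big(\sinh(qv)/\sinh v\big)$. Its derivative $\varphi'(q)=v\coth(qv)$ is decreasing, so $\varphi$ is concave. Also $\varphi(1)=0$ and $\varphi(2)=\ln(2\cosh v)$.

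For $1\le q\le2$, concavity gives $\varphi(q)\ge(q-1)\ln(2\cosh v)$. For $q\ge2$, the bound $\varphi'\ge v\ge\ln\cosh v$ gives $\varphi(q)\ge\ln2+(q-1)\ln\cosh v$. In both cases, $\varphi(q)\ge\ln\kappa+(q-1)\ln\cosh v$.
\end{proof}

\begin{lemma}\label{lem:tangent}
Let $0<\alpha\le1$ and $1\le\lambda<2^\alpha$. There is $\gamma>0$ such that $(1+x)^\alpha-\lambda\le(2^\alpha-\lambda)\,x^\gamma$ for all $x>0$.
\end{lemma}
\begin{proof}
Put $f(x)=(1+x)^\alpha-\lambda$. We need only consider the half-line on which $f>0$, which contains $1$. There,
$$
\frac{f(x)}{xf'(x)}=\frac{g(x)}{\alpha x},\qquad g(x)=1+x-\lambda(1+x)^{1-\alpha}.
$$
The function $g$ is convex and $g(0)\le0$, so $g(x)/x$ is nondecreasing. Hence $xf'(x)/f(x)$ is nonincreasing, and $u\mapsto\ln f(e^u)$ is concave. This function lies below its tangent at $u=0$, which is the claim with $\gamma=f'(1)/f(1)$.
\end{proof}

\end{document}
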